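# Cyclic flows in dynamic system optimum problems with time-invariant capacities: A tight worst-case factor of e − 1 for evacuation

Claude

*Autonomous unpublished manuscript*

## Abstract

Long, Wang and Szeto (2018) found that optimal solutions to dynamic system optimum simultaneous route and departure time choice (DSO-SRDTC) problems can send vehicles around cycles, and attributed this to time-varying capacities. We show that cycles are also needed under time-invariant capacities, and we bound what they can save. We assume the link transmission model, capacities consistent with its fundamental diagram, and a horizon that may be extended. In multi-destination evacuation problems, where lateness is counted from time zero, restricting traffic to acyclic routes multiplies the optimal total system travel cost (TSTC) by at most $e-1\approx1.718$. Taken over all admissible unit costs, this factor is exact in each of the twelve models of Long et al. It can be attained in time polynomial in the input length and the horizon, and guaranteeing any smaller factor relative to the best acyclic solution is NP-hard. For a common desired arrival time with unrestricted early departure, we obtain a bound that tends to $e-1$ as the lateness penalty grows, and this limit is best possible. With destination-dependent arrival windows, the factor is unbounded for every admissible choice of unit costs.

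**Keywords:** Dynamic traffic assignment; system optimum; link transmission model; cyclic flow; flows over time; approximation threshold.

## 1. Introduction

System optimum dynamic traffic assignment supplies the benchmark against which pricing, control and evacuation plans are judged. With the cell transmission model or the link transmission model (LTM), its basic version is a linear program (LP) (Ziliaskopoulos, 2000; Long and Szeto, 2019). First-in-first-out (FIFO) constraints make it non-convex (Carey, 1992), and non-vehicle holding (NVH) constraints introduce binary variables.

Long et al. (2018) compared twelve DSO-SRDTC models: link-based, intersection-movement-based and path-based, each with or without FIFO constraints and with or without NVH constraints. They observed that cyclic routes, which are hard to enumerate, can be necessary. In their Example 6, closing a cycle raises the TSTC by 12%. That example relies on a temporary link closure, and they suggested that cyclic flows should be absent when capacities do not vary. If this held in general networks, path-based models with constant capacities could safely use acyclic routes only.

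The closest earlier results concern waiting at intermediate nodes and fall into two categories. The first identifies cases in which waiting is useless, such as single-commodity flows over time (Fleischer and Skutella, 2007) and tree networks (Sakai et al., 2022). The second concerns the *last* arrival time of a multi-commodity flow. Fleischer and Skutella (2007) used time averaging to show that forbidding waiting costs at most a factor of 2, and Groß and Skutella (2015) proved this tight. Hall et al. (2007) proved strong NP-hardness for simple paths without waiting. The observation that a cycle can substitute for waiting also belongs to this literature.

These results do not determine the effect on total cost. In the example of Groß and Skutella, only a vanishing share of the traffic has to be delayed. The LTM also lets vehicles queue on links, so an acyclic solution can still wait.

This paper makes three contributions, all for time-invariant capacities consistent with the fundamental diagram and an extendable horizon.

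First, we turn any LP solution of an evacuation problem into an acyclic, queue-free solution at no more than $e-1$ times the cost. The new solution satisfies all FIFO and NVH constraints. We prove a similar bound for a common desired arrival time with unrestricted early departure.

Second, we construct multi-destination networks showing that $e-1$ is the exact worst case for evacuation over all unit costs. With destination-dependent arrival windows, no constant bound exists.

Third, we prove that these lower bounds for evacuation and for destination-dependent windows are also limits on efficient approximation, unless P = NP.

Several tools are borrowed. The upper bound combines the averaging idea of Fleischer and Skutella with log-uniform random scaling, familiar from minimum latency problems (Goemans and Kleinberg, 1998). Routes are controlled by a lattice covering graph, in the spirit of voltage graphs (Gross and Tucker, 1987) and of Hesse (2003). Disjoint-paths gadgets were used to create approximation gaps by Guruswami et al. (2003).

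Section 2 states the models. Sections 3 and 4 present the upper and lower bounds, Section 5 gives a small example, and Section 6 concludes. Proofs are collected in Appendix A.

## 2. The DSO-SRDTC problems with time-invariant capacities

### 2.1. Notations

Each origin has one source link, with infinite inflow capacity. Each destination has one destination link, on which vehicles remain. Origin-destination (OD) demands are given, and the network starts empty.

| Symbol | Meaning |
|---|---|
| $\tau_a,\ \iota_a$ | free-flow and backward-wave times of link $a$ (positive integers) |
| $Q_a,\ C_a,\ N_a$ | inflow, outflow and storage capacities |
| $U_a(k),\ V_a(k)$ | cumulative inflow and outflow by the end of interval $k$ |
| $\alpha,\beta,\gamma$ | unit costs of travel time, earliness and lateness, with $0<\beta<\alpha<\gamma$ |
| $[\underline k_s,\overline k_s]$ | arrival window of destination $s$ |
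| $x^+$ | $\max\{x,0\}$ |

### 2.2. An overview of the models

A *trajectory* is a route together with the interval in which each of its links is entered, such that each visit to a link $a$ lasts at least $\tau_a$. Suppose that it enters its source link in interval $k_0$ and the link of destination $s$ in interval $k_1$. Its cost per vehicle is

$$\alpha(k_1-k_0)+\beta(\underline k_s-k_1)^++\gamma(k_1-\overline k_s)^+ .$$

A *solution* assigns non-negative flows to finitely many trajectories, meets the demands, and satisfies the LTM constraints (Yperman, 2007)

$$U_a(k)-U_a(k-1)\le Q_a,\qquad V_a(k)-V_a(k-1)\le C_a,\qquad U_a(k)-V_a(k-\iota_a)\le N_a. \tag{1}$$

Only the first constraint applies to destination links. The TSTC is the total cost of all vehicles.

Minimizing the TSTC over solutions is the relaxed LP of Long et al. (2018). Indeed, for each destination their link variables form a flow in an acyclic time-expanded network, and this flow decomposes into polynomially many trajectories. Feasible points of their other models aggregate to feasible points of this LP with the same TSTC (their Propositions 1, 3, 14 and 15). We take the TSTC as the objective of all twelve models.

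**Assumption 1.** Capacities are time-invariant, and $\min\{Q_a,C_a\}(\tau_a+\iota_a)\le N_a$ on every non-destination link.

The inequality says that the capacity of a link does not exceed the peak of its triangular fundamental diagram.

**Definition 1 (Evacuation and commuting instances).** In a general instance, time starts at interval 1. An *evacuation instance* has all arrival windows equal to $[0,0]$. A *commuting instance* also has all windows equal to $[0,0]$, but intervals may be any integers, so early departure is unrestricted.

### 2.3. Acyclic and free-flow solutions

**Definition 2.** A solution is *acyclic* if none of its routes visits a node twice. It is *free-flow* if each visit to a non-destination link $a$ lasts exactly $\tau_a$.

For any of the twelve models $\mathcal M$, let $\eta_{\mathcal M}$ be the infimum of the TSTC over all finite horizons, with cyclic routes allowed. Let $\eta^{\rm ac}_{\mathcal M}$ be the infimum over those feasible points that are generated by acyclic solutions. Write $\eta_{\rm LP}$ for $\eta_{\mathcal M}$ in the relaxed LP.

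**Proposition 1.** Under Assumption 1, free-flow trajectory flows that meet the demands and the inflow and outflow capacities are feasible in all twelve models.

Appendix A.1 contains the proof.

## 3. Upper bounds on the benefit of cyclic flows

We remove the cycles and the waiting from each trajectory, and then spread its vehicles over time using the following distribution.

**Proposition 2.** For every integer $u\ge1$ and real $\sigma\ge1$, there is an integer random variable $Z$ with

$$u\le Z\le e^\sigma u,\qquad \Pr(Z=y)\le\frac1{\sigma y}\quad(y\ge1),\qquad \mathbb E Z\le\frac{e^\sigma-1}{\sigma}\,u .$$

**Theorem 1.** Under Assumption 1, each of the twelve models satisfies

$$\eta_{\rm LP}\le\eta_{\mathcal M}\le\eta^{\rm ac}_{\mathcal M}\le\frac{e^\sigma-1}{\sigma}\,\eta_{\rm LP},$$

where $\sigma=1$ for evacuation instances and $\sigma=1+\beta/\gamma$ for commuting instances.

Moreover, suppose that the LP of an evacuation instance is feasible with horizon $K$. In time polynomial in $K$ and the input length, one can compute an acyclic free-flow solution with horizon at most $eK$ and TSTC at most $e-1$ times the optimum of that LP.

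Both statements are proved in Appendices A.2 and A.3. Theorem 1 also bounds the gap between any two of the twelve models on these instances. For the unit costs used by Long et al., $\beta/\gamma=1/4$ and the commuting factor is below 2.

## 4. Lower bounds on the benefit of cyclic flows

### 4.1. From timetables to networks

We first describe traffic on a coarse scale, where time consists of slots and waiting is always possible.

**Definition 3 (Timetable).** A timetable has finitely many bottleneck types $j$, with rational capacities $q_j>0$, and finitely many classes $i$. Class $i$ has:

- a rational size $d_i>0$;
- integer approach and egress lengths $f_i,g_i\ge0$;
- a non-empty list of *passes* $(j_{i\lambda},s_{i\lambda})$, $\lambda=1,\dots,h_i$, each giving a type and an integer slot, with the slots non-decreasing.

Each pass of class $i$ puts a load $d_i$ on its type in its slot. The total load on type $j$ in any slot must be at most $q_j$. Class $i$ *starts* in slot $s_{i1}-f_i$ and *ends* in slot $s_{ih_i}+g_i$. We write $a_{ij}$ for its number of passes of type $j$.

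**Definition 4 (Gadget).** A gadget is a directed graph $H$ with distinct nodes $u_1,v_1,u_2,v_2$ that contains a $u_1$–$v_1$ path and a $u_2$–$v_2$ path. It is *linked* if these paths can be chosen node-disjoint.

The gadget $H_0$ with arcs $u_1w,\ u_2w,\ wv_1,\ wv_2$ is not linked.

When slots have length $L$, slot $s$ consists of intervals $(s-1)L+1,\dots,sL$. A vehicle *clears* in the interval in which it enters the last link before its destination link.

**Proposition 3.** Fix a timetable and $\varepsilon>0$. From any gadget $H$, one can construct in polynomial time a network satisfying Assumption 1, a polynomially bounded slot length $L$, and a number $D$. The OD pairs have distinct destinations and are grouped into the classes, with total demand $d_iD$ in class $i$. The following properties hold.

(a) There is a free-flow solution in which each vehicle departs in the start slot $s$ and arrives in the end slot $s'$ of its class, with travel time at most $(s'-s+\varepsilon)L$. If $H$ is linked, this solution is acyclic.

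(b) In every solution, a class-$i$ vehicle travels for at least $f_iL$ intervals before clearing and at least $g_iL$ intervals afterwards.

(c) Suppose that $H$ is not linked, and take any acyclic solution. For a block $B$ of consecutive intervals, let $x_i(B)D$ be the number of class-$i$ vehicles clearing in $B$. Then, for every type $j$,

$$\sum_i a_{ij}\,x_i(B)\le(1+\varepsilon)\,q_j\frac{|B|}{L}+\varepsilon . \tag{2}$$

Appendix A.4 gives the construction. With cycles, a vehicle can use different bottlenecks at widely separated times. Without them, all but a negligible share of the vehicles must use their bottlenecks at almost the same time.

### 4.2. The worst case for a common arrival window

For positive integers $c$ and $j$, let $A_{cj}=(\lfloor ec\rfloor-j)^+$.

**Proposition 4.** For every $n$, there is a timetable with types $j=1,\dots,3n$ and capacities $q_j=2/j+20/j^2$. For each $c=1,\dots,n$, it has two classes of size $1/c^2$ and egress length 0:

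- a *near* class with approach length 0, which makes $A_{cj}$ passes of every type $j$, all in slots $1,\dots,c$;
- a *far* class with approach length $c-1$, which makes $A_{cj}$ passes of every type $j\ge c$ and no others, all in slot $c$.

This is verified in Appendix A.5. To see the purpose of $A_{cj}$, charge one unit per pass of type $j$ during slot $j$. A vehicle of index $c$ that makes all its passes in slot $j$ then spends $j+A_{cj}\ge\lfloor ec\rfloor$ in time and charges, although the timetable delivers it by slot $c$. The capacities limit the total charge to roughly the timetable's total arrival time. This leaves a factor of $e-1$.

**Theorem 2.** Let

$$\rho(\alpha,\gamma)=\frac{2(e-1)\gamma+\alpha}{2(\gamma+\alpha)} .$$

(a) For all admissible unit costs and every $r<\rho(\alpha,\gamma)$, some evacuation instance satisfying Assumption 1 has $\eta^{\rm ac}_{\mathcal M}>r\,\eta_{\mathcal M}$ in all twelve models.

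(b) For every $r<e-1$, some commuting instance satisfying Assumption 1 has the same property whenever $\beta/\alpha$ is close enough to 1 and $\gamma/\beta$ is large enough.

Appendix A.6 contains the proof. Since $\rho\to e-1$ as $\alpha/\gamma\to0$, Theorems 1 and 2 give

$$\sup\ \eta^{\rm ac}_{\mathcal M}/\eta_{\mathcal M}=e-1$$

for each model, where the supremum is over unit costs and evacuation instances satisfying Assumption 1. We have $\rho>1.10$ for all admissible unit costs, and $\rho>1.31$ for those of Long et al., where $\gamma=2\alpha$.

The evacuation proofs remain valid for $\alpha=0$. They also apply if the detours in Appendix A.4 are deleted and the solution in Proposition 3(a) waits at nodes instead. Thus, in discrete multi-commodity flows over time, forbidding intermediate storage raises the total arrival time by a worst-case factor of exactly $e-1$.

### 4.3. Destination-dependent arrival windows

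**Theorem 3.** For all admissible unit costs and every $r$, some general instance satisfying Assumption 1 has $\eta^{\rm ac}_{\mathcal M}>r\,\eta_{\mathcal M}$ in all twelve models.

The proof appears in Appendix A.7.

### 4.4. The complexity of acyclic routing

**Theorem 4.** Fix admissible rational unit costs and $1\le r<\rho(\alpha,\gamma)$. Given an evacuation instance satisfying Assumption 1, a horizon $K$ written in unary, and a number $T$, it is NP-hard to distinguish between these cases:

(i) some acyclic free-flow solution with horizon $K$ has TSTC at most $T$;

(ii) every acyclic solution, with any horizon, has TSTC above $rT$.

For general instances satisfying Assumption 1, this holds for every fixed $r\ge1$.

Appendix A.8 gives the reduction. Consider algorithms for evacuation that return an acyclic solution, may extend the horizon, and are compared with the best acyclic solution of horizon $K$. In each of the twelve models, Theorem 1 guarantees the factor $e-1$. Unless P = NP, no such algorithm running in time polynomial in $K$ and the input length guarantees a smaller constant for all unit costs.

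## 5. Numerical example

The networks of Proposition 3 are extremely large. The following evacuation instance shows that a small network can already require a cycle. We use the unit costs of Long et al., $\alpha=0.2$ and $\gamma=0.4$ HKD per interval.

A corridor has nodes $w_0,\dots,w_4$ and links $g=(w_{g-1},w_g)$ for $g=1,\dots,4$, each with $\tau=1$. A loop with total free-flow time 350 leaves $w_2$ and returns to it. All these links have $Q=C=1$, $\iota=3\tau$ and $N=4\tau$. Source and destination links are uncapacitated. We say that a vehicle uses link $g$ at *stage* $t$ if it enters that link in interval $t+g$.

**Table 1.** OD pairs and a cyclic free-flow solution.

| OD pair | From, to | Source link time | Demand | Stages used |
|---|---|---|---|---|
| $g=1,2$ | $w_{g-1},\,w_g$ | $300+g$ | 600 each | 301–900 |
| $g=3,4$ | $w_{g-1},\,w_g$ | $g$ | 600 each | 1–600 |
| 0 | $w_0,\,w_4$ | 1 | 50 | 251–300 on links 1 and 2, then the loop, then 601–650 on links 3 and 4 |

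In Table 1, pair 0 costs $50(0.2\cdot355+0.4\cdot630.5)=16160$ HKD. Let $W$ be the total cost of the other pairs.

To bound acyclic solutions, charge $\gamma(900-t)^+$ on links 1 and 2 at stages $t>300$, and $\gamma(600-t)^+$ on links 3 and 4 at stages $t\ge1$. In Table 1, every vehicle of pairs 1–4 minimizes its cost plus charge, and these vehicles saturate every charged stage. Hence the TSTC of any solution is at least $W$ plus the costs and charges of pair 0.

In an acyclic solution, a vehicle of pair 0 uses the four links at stages $t_1\le\dots\le t_4$ and arrives no earlier than $t_4+5$.

- If $t_4\le300$, it is charged at least $2\gamma(600-t_4)$. If $t_1>300$, it is charged at least $2\gamma(900-t_4)^+$. In both cases, cost plus charge is at least $5\alpha+905\gamma=363$.
- Otherwise it is on links 1–3 at the end of interval 301, and these links hold at most 12 vehicles. It is charged at least $2\gamma(600-t_4)^+$, so cost plus charge is at least $5\alpha+605\gamma=243$.

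Every acyclic solution therefore costs at least $W+38\cdot363+12\cdot243=W+16710$. By Proposition 1, the loop saves at least 550 HKD in all twelve models.

## 6. Conclusions

Time-invariant capacities do not justify restricting a multi-destination DSO-SRDTC model to acyclic routes. Under Assumption 1 and with an extendable horizon, the worst-case loss for evacuation, taken over all unit costs, is exactly the factor $e-1$. This is also the approximation threshold for acyclic routing. With destination-dependent windows, the loss is unbounded.

We have not determined the exact factor for fixed unit costs. For evacuation, it lies between $\rho(\alpha,\gamma)$ and $e-1$. The worst-case networks also say little about the size of the effect on real road networks.

## Appendix A: Proofs

### A.1. Proof of Proposition 1

In a free-flow solution, $V(k)=U(k-\tau_a)$ holds on link $a$ for the total flow and for each destination, movement and path. The inflow in any interval is therefore at most $\min\{Q_a,C_a\}$. By Assumption 1,

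$$U_a(k)-V_a(k-\iota_a)=U_a(k)-U_a(k-\iota_a-\tau_a)\le N_a .$$

The three FIFO conditions of Long et al., their (80)–(82), require a common entry time at which each disaggregated inflow equals the corresponding outflow at $k$. The time $k-\tau_a$ has this property. Each of their NVH constraints requires one inequality from a list to be binding. Every such list includes the free-flow inequality, which is binding here. □

### A.2. Proof of Proposition 2

Choose $v$ with $\int_u^v dt/(\sigma\lfloor t\rfloor)=1$. Since $\lfloor t\rfloor\le t$, we have $v\le e^\sigma u$. Let $X$ have density $1/(\sigma\lfloor t\rfloor)$ on $[u,v]$, and put $Z=\lfloor X\rfloor$. Then $\Pr(Z=y)\le1/(\sigma y)$ and $\mathbb EZ=(v-u)/\sigma$. □

### A.3. Proof of Theorem 1

Only the last inequality needs proof. Take any solution and delete cycles from each route until it is acyclic. For a trajectory with departure $k_0$ and arrival $k_1$, the shortened route has free-flow time $\ell$ with $1\le\ell\le k_1-k_0$. We send the vehicles of the trajectory along this route in free flow, dividing them among departure times according to Proposition 2. By Proposition 1, it suffices to check the capacity at each link end.

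*Evacuation.* Take $u=k_1$ and $\sigma=1$, and let the new arrival interval be $Z$. The departure interval is $Z-\ell\ge k_0\ge1$.

Fix a link end with capacity $Q$ and an interval $k$. Consider a trajectory whose shortened route crosses this end. Let $t$ be the original interval of the retained crossing, and let $b\ge0$ be the remaining free-flow time on the shortened route. Then $t+b\le k_1\le Z$.

The new crossing occurs in interval $Z-b$. It can occur in interval $k$ only if $t\le k$, and it does so with probability at most $1/(k+b)\le1/k$. The trajectories with $1\le t\le k$ carry at most $kQ$ vehicles. The new flow in interval $k$ is thus at most $Q$.

The new mean cost is $\alpha\ell+\gamma\,\mathbb EZ\le(e-1)[\alpha(k_1-k_0)+\gamma k_1]$, and all arrivals occur by $eK$. The probabilities are $1/u,1/(u+1),\dots$ and one remainder. Solving the LP, decomposing its solution and applying this transformation therefore take polynomial time.

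*Commuting.* Put $\theta=\beta/\gamma$, $\sigma=1+\theta$, and

$$u=\max\{-k_0,\ \ell+\lfloor k_1^+/\theta\rfloor\}.$$

Let the new departure interval be $-Z$. All vehicles then arrive by interval 0.

Fix a link end with finite capacity $Q$ and an interval $-k\le0$. Define $t$ as before, and now let $b$ be the free-flow time from the origin to this end on the shortened route. Source links have infinite inflow capacity, so $1\le b\le\ell$. A new crossing in interval $-k$ means that $Z=k+b$. This has probability at most $1/(\sigma(k+1))$, and it implies

$$t\ge k_0+b\ge-k,\qquad k\ge Z-\ell\ge\lfloor k_1^+/\theta\rfloor .$$

The second inequality gives $t\le k_1<\theta(k+1)$. At most $\sigma(k+1)$ integers lie in $[-k,\theta(k+1))$, so the trajectories concerned carry at most $\sigma(k+1)Q$ vehicles. The new flow is again at most $Q$.

The original cost is $(\alpha-\beta)(k_1-k_0)+\zeta$, where

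$$\zeta=\beta(k_1-k_0)+\beta(-k_1)^++\gamma k_1^+\ge\beta u .$$

The new mean cost is $(\alpha-\beta)\ell+\beta\,\mathbb EZ$. By Proposition 2, this is at most $(e^\sigma-1)/\sigma$ times the original cost. □

### A.4. Proof of Proposition 3

*Construction.* Let $P$ be the set of all passes $(i,\lambda)$, let $p=|P|$, and let $h=\max_ih_i$. Write $\mathbf b_{i\lambda}$ for the unit vectors of $\mathbb Z^P$. The integers $m$ and $L$ are chosen at the end.

For each type $j$ and *position* $\mathbf y\in\{1,\dots,m+1\}^P$, create a bottleneck link $(j,\mathbf y)$ with its own end nodes. For each class $i$ and each $\mathbf z\in\{1,\dots,m\}^P$, create an OD pair $(i,\mathbf z)$. Its $\lambda$-th designated bottleneck is

$$(j_{i\lambda},\ \mathbf z+\mathbf b_{i1}+\dots+\mathbf b_{i\lambda}).$$

Add the following links separately for each OD pair.

1. A source link is followed by an approach link of time $f_iL+1$, ending at the tail of the first designated bottleneck.
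2. For $\lambda=2,\dots,h_i$, a *connector* labelled $(i,\lambda)$ joins the head of designated bottleneck $\lambda-1$ to the tail of designated bottleneck $\lambda$. It contains a direct link. If $s_{i\lambda}>s_{i,\lambda-1}$, it also contains a parallel *detour*. The detour consists of a new copy of $H$, a link into $u_1$, a link out of $v_2$, and a *delay link* from $v_1$ to $u_2$ of time $(s_{i\lambda}-s_{i,\lambda-1})L$.
3. An egress link of time $g_iL+1$ leads from the head of the last designated bottleneck to a destination link.

All other free-flow times are 1. Source and destination links are uncapacitated. Bottlenecks of type $j$ have $Q=C=q_j$, and the remaining links of a class-$i$ pair have $Q=C=d_i$. Set $\iota=3\tau$ and $N=4\tau Q$, so that Assumption 1 holds.

Let $\Delta=3+h(2\nu+1)$, where $\nu$ is the number of nodes of $H$. Each class-$i$ pair has demand $d_i(L-\Delta)$, and $D=m^p(L-\Delta)$. Property (b) is immediate.

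*Property (a).* Fix simple $u_1$–$v_1$ and $u_2$–$v_2$ paths in $H$, node-disjoint if possible. Each pair sends $d_i$ vehicles in each of the first $L-\Delta$ intervals of its start slot. They follow their designated bottlenecks in free flow, taking each of their own detours along these two paths and the delay link.

Apart from multiples of $L$, the free-flow times on such a route total at most $\Delta$. Hence bottleneck $\lambda$ is entered and left in slot $s_{i\lambda}$, and the vehicles arrive in their end slot.

A given bottleneck serves a given pass $(i,\lambda)$ for at most one $\mathbf z$. Its flow per interval is therefore at most the timetable load, which is at most $q_j$. Every other link is used by a single pair, whose vehicles enter it at most once per slot and leave it at most once per slot. Proposition 1 gives feasibility. The travel time bound holds if $\Delta\le\varepsilon L$. If $H$ is linked, no node is repeated.

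*Property (c).* We first show that every route of pair $(i,\mathbf z)$ crosses exactly $a_{ij}$ bottlenecks of type $j$. Between its approach and egress links, the route alternates between bottlenecks and connectors. A connector labelled $(i',\lambda')$, whichever pair it was built for, adds $\mathbf b_{i'\lambda'}$ to the position and leads to a bottleneck of type $j_{i'\lambda'}$. From the first bottleneck to the last, the position must increase by $\mathbf b_{i2}+\dots+\mathbf b_{ih_i}$. The route therefore uses exactly one connector with each of the labels $(i,2),\dots,(i,h_i)$, and no others. This proves the claim.

A copy of $H$ can be entered only at $u_1$ and left only at $v_2$. An acyclic route through its delay link would thus contain node-disjoint $u_1$–$v_1$ and $u_2$–$v_2$ paths. Since $H$ is not linked, an acyclic solution uses no delay link.

Let $N_0$ be the total storage of the bottlenecks and connector links, excluding delay links. It does not depend on $L$. By (1), these links never hold more than $N_0$ vehicles in total. Among the vehicles clearing in $B$, at most $N_0$ entered their first bottleneck before $B$, because all such vehicles are on these links just before $B$ begins. The others enter all their bottlenecks during $B$. Consequently,

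$$D\sum_ia_{ij}x_i(B)\le(m+1)^p\,q_j|B|+hN_0 .$$

Choose $m$ with $(1+1/m)^p\le\sqrt{1+\varepsilon}$. Then choose $L>\Delta$ such that

$$\frac{L}{L-\Delta}\le\sqrt{1+\varepsilon},\qquad \Delta\le\varepsilon L,\qquad hN_0\le\varepsilon D .$$

Inequality (2) follows. For a fixed timetable and $\varepsilon$, the number $m$ is constant, while $\Delta$, $N_0$ and the smallest admissible $L$ are at most linear in the size of $H$. □

### A.5. Proof of Proposition 4

Fix a type $j$, and let $\phi(x)=(ex-j)^+/x^2$ for $x>0$. A class of index $c$ puts a total load of at most $\phi(c)$ on this type. The function $\phi$ is unimodal, with maximum $e^2/(4j)<2/j$.

For $j/e\le t\le j$, write $t=je^{-y}$ with $0\le y\le1$. Then

$$\int_0^t\phi(x)\,dx=e\ln\frac tj+\frac jt=e^y-ey\le e^{-y}=\frac tj . \tag{3}$$

The inequality is $2\sinh y\le ey$, which holds at $y=0$ and $y=1$, and hence on $[0,1]$ by convexity.

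Put $q'=2/j+12/j^2$. We claim that, for each positive integer $t$, the classes of index at most $t$ have total load at most $tq'$. For $t\le j/e$, the load is zero. For $j/e<t\le j$, a sum of consecutive values of a non-negative unimodal function is at most its integral plus its maximum. Hence (3) bounds the load by

$$2\left(\frac tj+\frac2j\right)\le tq' .$$

Each index $c>j$ contributes only its near class, and so adds at most $2/j$. The claim follows.

First place all passes of each far class $c$ in slot $c$. This puts a load of at most $2/j$ in each slot. Then place the near passes one at a time, in increasing order of $c$, each in a slot among $1,\dots,c$ whose current load is below $q'$. Such a slot exists by the claim, since these slots contain only passes of index at most $c$ and the current pass is still unplaced.

A pass of type $j$ has $c>j/e$, so its size is below $8/j^2$. All final loads are therefore at most $q'+8/j^2=q_j$. Repeating this for every type, and sorting the passes of each class by slot, gives the timetable. Every list is non-empty because $A_{cc}\ge1$. □

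### A.6. Proof of Theorem 2

In this proof and the next, vehicles are counted in units of $D$ and the TSTC in units of $DL$. Let $S_n=\sum_{c\le n}1/c$.

(a) Apply Proposition 3 to the timetable of Proposition 4, with $\varepsilon\,(3n+\sum_jq_j)\le1$. All classes start in slot 1 or later, and those of index $c$ end by slot $c$. The free-flow solution therefore costs at most

$$2(\alpha+\gamma)S_n . \tag{4}$$

Suppose that the gadget is not linked, and take an acyclic solution. Charge $a_{ij}$ to each class-$i$ vehicle clearing in slot $j\le3n$, and nothing to the other vehicles. Apply (2) to type $j$ and slot $j$, and sum over $j$. The total charge is at most

$$1+\sum_{j=1}^{3n}q_j\le1+2(S_n+\ln3)+\frac{20\pi^2}{6}\le2S_n+37 . \tag{5}$$

A vehicle clearing in slot $j$ has arrival interval $k_1\ge(j-1)L$. For a far class of index $c$, Proposition 3(b) gives $j\ge c$. Every vehicle of index $c$ clearing in slot $j$ is therefore charged $A_{cj}$, and

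$$k_1/L+\text{charge}\ge j-1+A_{cj}\ge ec-2 .$$

Summed over all vehicles, the right-hand side is $2\sum_{c\le n}(ec-2)/c^2\ge2eS_n-7$. By (5), the total of $k_1/L$ is at least $2(e-1)S_n-44$.

The far classes also have total travel time at least $L\sum_{c\le n}(c-1)/c^2\ge L(S_n-2)$. Every acyclic solution thus costs at least

$$\gamma\,[2(e-1)S_n-44]+\alpha(S_n-2). \tag{6}$$

The ratio of (6) to (4) tends to $\rho(\alpha,\gamma)$ as $n\to\infty$. Take $H=H_0$ and $n$ large. By Proposition 1, (4) bounds $\eta_{\mathcal M}$ from above in every model, while (6) bounds $\eta^{\rm ac}_{\mathcal M}$ from below.

(b) Reverse the timetable: replace each slot $s$ by $1-s$, reverse each list of passes, and exchange approach and egress lengths. Apply Proposition 3 with $H_0$ and the same $\varepsilon$. In the free-flow solution, vehicles of index $c$ depart after interval $-cL$ and arrive by interval 0. Since $\beta<\alpha$, this solution costs at most $2\alpha S_n$.

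Assume that $\gamma/\beta\ge3nL$. In an acyclic solution, charge $a_{ij}$ to class-$i$ vehicles clearing in slot $1-j$, for $1\le j\le3n$. Bound (5) still holds.

A vehicle that arrives by interval 0 clears in some slot $1-j$ with $j\ge1$, and with $j\ge c$ if it belongs to a far class of index $c$. Its cost is at least $-\beta k_0\ge\beta(j-1)L$. A late vehicle costs at least $\gamma\ge3n\beta L$. In both cases,

$$\text{cost}/(\beta L)+\text{charge}\ge ec-2 .$$

Summing as in (a), the acyclic cost is at least $\beta[2(e-1)S_n-44]$. The ratio is therefore at least $(\beta/\alpha)(e-1-22/S_n)$. This exceeds $r$ when $n$ is large and $\beta/\alpha$ is close to 1. □

### A.7. Proof of Theorem 3

Let $n>8$, and take two bottleneck types of capacity $n$. All approach and egress lengths are zero.

- A *main* class of size 1 makes $n$ passes of type 1 in slot $n$, and then $n$ passes of type 2 in slot $n+1$.
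- For $t=1,\dots,2n$, a *cross* class of size $n$ makes one pass in slot $t$. The pass has type 2 if $t\le n$, and type 1 otherwise.

No load exceeds $n$, so this is a timetable. Apply Proposition 3 with $\varepsilon=1/(2n^2+1)$, and give each destination the end slot of its class as its window. The free-flow solution has no schedule delay and costs at most $\alpha(1+\varepsilon)+2n^2\alpha\varepsilon=2\alpha$.

Suppose that the gadget is not linked, and take an acyclic solution. Since $\beta<\alpha<\gamma$, each vehicle costs at least $\beta$ times the distance from its clearing interval to its window. If half of the main class clears after slot $2n$, the TSTC is at least $\beta(n-1)/2$.

Otherwise, at least a quarter of the main class clears in a block $B_0$ equal to either slots $1,\dots,n$ or slots $n+1,\dots,2n$. The cross classes whose windows lie in $B_0$ have total size $n^2$ and use a single type. Extend $B_0$ by $\lfloor L/16\rfloor$ intervals on each side to obtain $B$. Let $x$ be the amount of these cross classes that clears in $B$. For their type, (2) gives

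$$x+\frac n4\le(1+\varepsilon)\,n\left(n+\frac18\right)+\varepsilon\le n^2+\frac n8+1 .$$

An amount of at least $n/8-1$ therefore clears outside $B$, at distance at least $L/16$ from its window.

In either case, the TSTC is at least $\beta(n-8)/128$. With $H=H_0$, the ratio in every model is at least $\beta(n-8)/(256\alpha)$, which is unbounded in $n$. □

### A.8. Proof of Theorem 4

Fortune et al. (1980) proved that it is NP-complete to decide whether a directed graph has node-disjoint $u_1$–$v_1$ and $u_2$–$v_2$ paths. Graphs lacking either individual path can be rejected in polynomial time. Deciding whether a gadget is linked is therefore NP-complete.

Fix $n$ so that (6) exceeds $r$ times (4). The timetable and $\varepsilon$ are then constants, and Proposition 3 turns a gadget $H$ into an evacuation instance in polynomial time. Put $K=nL$, which is polynomially bounded, and $T=2(\alpha+\gamma)S_nDL$. If $H$ is linked, Proposition 3(a) and (4) give case (i). Otherwise (6) gives case (ii).

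For general instances, use the timetable of Appendix A.7 with $\beta(n-8)>256\alpha r$, and put $K=2nL$ and $T=2\alpha DL$. □
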